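\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}

\title{Characterizing When the Causal Judgments of Experts\\ Have a Least Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker who is given several causal models would like one model that accounts for all of them and assumes nothing more. Friedenberg and Halpern (2018) showed that their combination of two compatible models with focus is such a least upper bound whenever it is defined, and conjectured that otherwise there is none. We give a necessary and sufficient condition for any finite family of models, compatible or not, to have a least upper bound, and we construct the bound when it exists. It follows that the conjecture is true for compatible models and false in general. We also characterize least upper bounds when no new variables may be introduced. Deciding whether a least upper bound exists is $\Pi_2^P$-complete. Without new variables, the problem is $\Theta_3^P$-complete for binary models, and coNEXP-hard as soon as one variable has three values.
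\end{abstract}

\section{Introduction}

Experts who study the same system seldom study the same parts of it. An agency planning a response to a crop disease may hear from a plant pathologist, an entomologist, and a soil scientist, each of whom has varied some factors with care and left others uncontrolled. If each supplies a causal model, the agency would like a model that accounts for what all three have seen, without committing it to anything further. When is there such a model?

Bradley, Dietrich, and List (2014) showed that no rule for aggregating causal judgments meets all of a list of natural requirements. Alrajeh, Chockler, and Halpern (2018) therefore combined only some models, roughly those that differ in how much detail they give about the mediation of effects. A separate line of work asks for probabilistic causal models with prescribed marginals (Gresele et al.\ 2022; Schooltink and Zennaro 2026). It does not take into account which factors each expert examined.

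The work closest to ours is that of Friedenberg and Halpern (2018), whom we call FH. They attach to each variable a \emph{focus set}, consisting of the factors that the expert examined as its possible causes. One model \emph{dominates} another if it examines at least as much and can explain the other's observations. FH call two models \emph{compatible} if, at each shared variable, one of them can explain the other, and they combine such models by using the better account of each variable. Their main theorem (Theorem 3.10) says that if the result dominates both models, then it is their unique least upper bound. They then denote it $M_1\oplus M_2$, and they conjecture that there is no least upper bound when $M_1\oplus M_2$ is undefined. To our knowledge, the conjecture has remained open, and their sufficient condition is the best one known.

Here we determine exactly which finite families of models have a least upper bound. The key step is to show that observations are independent of one another: if every upper bound explains an observation, then some expert made that very observation. This leaves a single candidate for the least upper bound, and gives a test for whether the candidate works. For compatible pairs the candidate is the FH combination, which proves the conjecture for such pairs. But incompatible models can have a least upper bound too. For instance, one expert's equation may be unable to explain what a second expert saw until it is supplied with the second expert's better account of its inputs.

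The independence argument uses a variable that no expert mentions. FH's definitions allow this, but a decision-maker may believe that the experts have between them listed everything relevant. We characterize least upper bounds under that restriction as well. The conjecture has the same answer, but the computational problem changes greatly. With new variables it is $\Pi_2^P$-complete, the complexity that FH established for a single instance of the can-explain relation. Without them it provably has no polynomial-time algorithm.

Section~\ref{sec:models} recalls the definitions. Section~\ref{sec:lub} proves the characterization and settles the conjecture. Section~\ref{sec:closed} treats combination without new variables, and Section~\ref{sec:complexity} gives the complexity results. We close with some discussion in Section~\ref{sec:conclusion}.

\section{Causal Models, Focus, and Dominance}\label{sec:models}

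We use FH's extension of the framework of Halpern and Pearl (2005), with some additional terminology.

A \emph{causal model with focus} $M$, or just a \emph{model}, has a finite set $\W^M$ of variables, divided into a nonempty set of \emph{exogenous} variables and a nonempty set of \emph{endogenous} ones. Each variable $C$ has a finite range $\R(C)$ with at least two elements. For a set $H$ of variables, $\R(H)$ is the set of settings of $H$; the empty set has one setting. Each endogenous variable $C$ has an equation giving its value as a function of the other variables. The variables on which this function really depends are the \emph{parents} of $C$. Exogenous variables have no parents, and the parent graph must be acyclic. Finally, every variable $C$, exogenous or not, has a focus set $\G^M(C)\subseteq\W^M-\{C\}$ that contains its parents.

A \emph{context} $\vec u$ is a setting of the exogenous variables. An intervention $H\gets\vec x$ fixes the variables in $H$ at $\vec x$, overriding their equations or their values in the context. By acyclicity, a context and an intervention determine the values of all variables. We write $(M,\vec u)\models[H\gets\vec x](C=c)$ if $C$ then has value $c$. As in FH's use of the can-explain relation, $C$ may be exogenous here.

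\begin{definition}
An \emph{observation about $C$} is a tuple $(C,H,\vec x,c)$ with $C\notin H$, $\vec x\in\R(H)$, and $c\in\R(C)$. A model $N$ containing these variables \emph{explains} it if $(N,\vec u)\models[H\gets\vec x](C=c)$ for some context $\vec u$. The \emph{observations of $M$} are the observations $(C,H,\vec x,c)$ that $M$ explains and for which $H=\G^M(C)$.
\end{definition}

The next definition restates Definitions 3.1, 3.5, and 3.9 of FH in these terms.

\begin{definition}
$N$ \emph{can explain $M$ with respect to $C$}, written $N\succeq_C M$, if $C$ has the same range in both models, $\G^M(C)\subseteq\G^N(C)$, and $N$ explains every observation of $M$ about $C$. The two models are \emph{compatible} if $N\succeq_C M$ or $M\succeq_C N$ for each shared variable $C$. $N$ \emph{dominates} $M$, written $N\succeq M$, if $N\succeq_C M$ for every $C\in\W^M$.
\end{definition}

An \emph{upper bound} of a family of models is a model that dominates each member. A \emph{least upper bound} is an upper bound that is dominated by every upper bound. FH point out that $\succeq_C$ is not transitive, and we never assume that $\succeq$ is.

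A \emph{table for $C$ on $H$} assigns a subset of $\R(C)$, called an \emph{entry}, to each setting of $H$. Unions, intersections, and inclusions of tables are taken entry by entry. A table is \emph{deterministic} if all its entries are singletons, and \emph{free} if all its entries are $\R(C)$. No table is both. The observations of $M$ about $C$ form a table $\tau^M_C$ on $\G^M(C)$. If $C$ is exogenous, this table is free. If $C$ is endogenous, it is deterministic and is just the equation for $C$, since the focus set contains the parents. Thus a model is determined by its variables, ranges, focus sets, and tables. Conversely, a choice of focus sets and of deterministic or free tables specifies a \emph{structure}. A structure is a model provided that it is acyclic and has variables of both kinds.

A \emph{witness} in $N$ for $(C,H,\vec x,c)$ is a setting of $\W^N$ that extends $\vec x$, gives $C$ the value $c$, and satisfies the equations of all endogenous variables outside $H$. A model explains an observation iff it has a witness for it. The following facts are immediate, for models that agree on ranges.
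\begin{enumerate}[(F1)]
\item If $C$ is exogenous in $N$, then $N$ explains every observation about $C$ that involves only variables of $N$.
\item A witness remains a witness if some endogenous variables are made exogenous.
\item If $H\subseteq H'\subseteq\W^N-\{C\}$, then a witness for $(C,H,\vec x,c)$ is also a witness for $(C,H',\vec y,c)$, where $\vec y$ is its restriction to $H'$.
\item If $\G^N(C)=\G^M(C)$, then $N\succeq_C M$ iff $\tau^M_C\subseteq\tau^N_C$.
\end{enumerate}

Throughout, $\M=\{M_1,\dots,M_n\}$ is a nonempty family of models, with $M_i$ supplied by expert $i$. We write $\W_i$, $\G_i$, and $\tau^i_C$ for the components of $M_i$. If two experts give a variable different ranges, there is no upper bound, so we assume that they do not. Let
\[
\W=\bigcup_i\W_i,\qquad \G^*(C)=\bigcup_{i:\,C\in\W_i}\G_i(C).
\]
An observation is \emph{reported} if it is an observation of some $M_i$. So $N$ is an upper bound of $\M$ iff it contains $\W$ with the given ranges, $\G^N(C)\supseteq\G^*(C)$ for all $C\in\W$, and $N$ explains every reported observation. In examples and reductions, unless we say otherwise, ranges are $\{0,1\}$ and the focus set of a variable is its set of parents.

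\section{Combining Arbitrary Families of Models}\label{sec:lub}

We first find the models that lie below every upper bound, and then ask when one of them is itself an upper bound.

\subsection{What all upper bounds have in common}

One might expect the reports of several experts to force further observations, say about an intervention on the union or the intersection of two focus sets. They never do.

\begin{lemma}\label{lem:independent}
Let $(C,H,\vec z,c)$ be an observation with $H\cup\{C\}\subseteq\W$. If it is not reported, then some upper bound of $\M$ does not explain it.
\end{lemma}

\begin{proof}
Take a new variable $U$ whose range is $\R(\W)$. For a value $u$ of $U$ and $D\in\W$, let $u_D$ be the value that $u$ assigns to $D$. For $G\subseteq\W-\{C\}$ and $\vec x\in\R(G)$, let $u[G/\vec x]$ be the setting of $\W-\{C\}$ that agrees with $\vec x$ on $G$ and with $u$ elsewhere. Fix $c'\in\R(C)-\{c\}$.

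Let $N$ have the single exogenous variable $U$, and let the variables in $\W$ be endogenous. The focus set of each variable consists of all the others. For $D\in\W-\{C\}$, the equation is $D=u_D$, where $u$ is the value of $U$. Writing $\vec w$ for the values of $\W-\{C\}$, the equation for $C$ is
\[
C=\begin{cases}
c'&\text{if $u_C=c$ and $\vec w=u[H/\vec z]$,}\\
u_C&\text{otherwise.}
\end{cases}
\]
This model is acyclic. In context $u$, an intervention $G\gets\vec x$ with $G\subseteq\W-\{C\}$ results in $\vec w=u[G/\vec x]$. In particular, $H\gets\vec z$ never results in $C=c$.

It remains to show that $N$ explains each reported observation $(D,G,\vec x,d)$. If $D\ne C$, or if $D=C$ and $d\ne c$, any context with $u_D=d$ will do. Suppose that $D=C$ and $d=c$. Then $(G,\vec x)\neq(H,\vec z)$ by hypothesis, and it suffices to find $u$ with $u_C=c$ and $u[G/\vec x]\ne u[H/\vec z]$. If $G=H$, the inequality holds for every $u$. If there is a variable $B\in G-H$, choose $u_B$ to differ from the value of $B$ in $\vec x$. Otherwise there is a variable $B\in H-G$, and we choose $u_B$ to differ from its value in $\vec z$. Since $B\ne C$, in each case we can also take $u_C=c$.
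\end{proof}

\begin{proposition}\label{pro:common}
A model $L$ is dominated by every upper bound of $\M$ iff $\W^L\subseteq\W$, with the same ranges, and every observation of $L$ is reported.
\end{proposition}

\begin{proof}
The ``if'' direction is essentially FH's argument for their Theorem 3.10. Let $N$ be an upper bound and $C\in\W^L$. There is at least one observation of $L$ about $C$. It is reported, so $\G^L(C)=\G_i(C)\subseteq\G^N(C)$ for some $i$. Since $N$ explains all reported observations, $N\succeq_C L$.

Conversely, suppose that every upper bound dominates $L$. Choose $U\notin\W\cup\W^L$, and take the model in the proof of Lemma~\ref{lem:independent}, but with the equation $D=u_D$ for every $D\in\W$. This is an upper bound, so it contains the variables of $L$, with the same ranges. Hence $\W^L\subseteq\W$. Every observation of $L$ is explained by all upper bounds, so it is reported, by Lemma~\ref{lem:independent}.
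\end{proof}

\subsection{Existence of least upper bounds}

\begin{definition}
Expert $i$ is a \emph{leader} for $C$ if $C\in\W_i$ and $\G_i(C)=\G^*(C)$. The \emph{pooled table} $\pi_C$ on $\G^*(C)$ is the union of the tables $\tau^i_C$ of the leaders for $C$; its entries are empty if there is no leader. If every pooled table is deterministic or free, let $J$ be the structure with variables $\W$, focus sets $\G^*(C)$, and tables $\pi_C$.
\end{definition}

We can now state our main result.

\begin{theorem}\label{thm:main}
$\M$ has a least upper bound iff the following conditions hold.
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item Every $C\in\W$ has a leader, and $\pi_C$ is deterministic or free.
\item $J$ is a model.
\item $J\succeq_C M_i$ whenever $C\in\W_i$, $C$ is endogenous in $J$, and $i$ is not a leader for $C$.
\end{enumerate}
In that case $J$ is the unique least upper bound.
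\end{theorem}

\begin{proof}
Suppose that (L1)--(L3) hold, and let $C\in\W_i$. Then $J\succeq_C M_i$: this follows from (F4) if $i$ is a leader for $C$, from (F1) if $C$ is exogenous in $J$, and from (L3) otherwise. So $J$ is an upper bound. Each of its observations is reported by a leader, so it is a least upper bound by Proposition~\ref{pro:common}.

Now let $L$ be any least upper bound. It contains $\W$, so $\W^L=\W$ by Proposition~\ref{pro:common}. Fix $C\in\W$. By the same proposition, each observation of $L$ about $C$ is an observation of some $M_i$. For such an $i$,
\[
\G^L(C)=\G_i(C)\subseteq\G^*(C)\subseteq\G^L(C),
\]
so $i$ is a leader for $C$. Thus $C$ has a leader, $\G^L(C)=\G^*(C)$, and $\tau^L_C\subseteq\pi_C$. Since $L$ dominates the model of every leader, (F4) gives $\pi_C\subseteq\tau^L_C$. Hence $\pi_C=\tau^L_C$, which is deterministic or free. This proves (L1) and shows that $L=J$. Conditions (L2) and (L3) hold because $L$ is a model and an upper bound.
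\end{proof}

In words, (L1) asks that, for each variable, someone has examined everything that anyone has examined. The experts who have done so must either all give the same equation or, between them, allow every value at every setting. In particular, two experts with incomparable focus sets for a variable have no least upper bound, even if they agree on its equation.

\subsection{The conjecture of Friedenberg and Halpern}

For compatible $M_1$ and $M_2$, FH define a structure $M_1\oplus'M_2$ on $\W$. It takes the focus set and table of $C$ from $M_i$ if $C$ occurs only in $M_i$ or if $M_i\succeq_C M_{3-i}$. If this structure is a model that dominates both $M_1$ and $M_2$, then it is $M_1\oplus M_2$. In every other case $M_1\oplus M_2$ is undefined. The conjecture can be read as a statement about compatible pairs or about all pairs. On the first reading it is true.

\begin{corollary}\label{cor:conjecture}
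Compatible models $M_1$ and $M_2$ have a least upper bound iff $M_1\oplus M_2$ is defined.
\end{corollary}

\begin{proof}
Suppose that $M_1\oplus'M_2$ takes $C$ from $M_i$. Then $i$ is a leader for $C$. If $3-i$ is also a leader, then $\tau_C^{3-i}\subseteq\tau^i_C$ by (F4). So $\pi_C=\tau^i_C$. It follows that (L1) holds and $J=M_1\oplus'M_2$. By Theorem~\ref{thm:main}, there is a least upper bound iff $J$ is a model that dominates $M_1$ and $M_2$.
\end{proof}

On the second reading it is false, for two different reasons.

\begin{example}\label{ex:opposite}
Let $A$ be exogenous and $B=A$ in both models. Let $C=A$ in $M_1$ and $C=\neg A$ in $M_2$. By (F4), neither model can explain the other with respect to $C$. But $\pi_C$ is free. So there is a least upper bound, in which $B=A$ and $C$ is exogenous with focus set $\{A\}$. Together, the experts have found that setting $A$ rules out neither value of $C$.
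\end{example}

\begin{example}\label{ex:upstream}
In $M_1$, the variable $D$ is exogenous, $A=D$, $B=D$, and $C=A\ \mathsf{XOR}\ B$. In $M_2$, the variables $C$, $D$, and $E$ are exogenous, and $B=D\wedge E$. Expert 2 has seen $C=1$ without intervening, which cannot happen in $M_1$, so $M_1\not\succeq_C M_2$. Her focus set for $C$ is empty, so $M_2\not\succeq_C M_1$. The models are therefore incompatible.

Nevertheless, (L1) and (L2) hold, and $J$ has the equations
\[
A=D,\qquad B=D\wedge E,\qquad C=A\ \mathsf{XOR}\ B.
\]
Contexts with $E=1$ show that $J\succeq_B M_1$. With no intervention, $C$ has the value $D\wedge\neg E$ in $J$, so $J\succeq_C M_2$. Thus (L3) holds, and $J$ is the least upper bound. Expert 1's equation for $C$ does explain what expert 2 saw, once we use expert 2's account of $B$.
\end{example}

These examples show the only two ways in which an incompatible pair can have a least upper bound.

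\begin{corollary}
Suppose that $\{M_1,M_2\}$ has a least upper bound, and that neither model can explain the other with respect to the shared variable $C$. Then one of the following holds.
\begin{enumerate}[(a)]
\item $\G_1(C)=\G_2(C)$, $C$ is binary and endogenous in both models, and its two equations disagree at every setting.
\item For some $i$, we have $\G_{3-i}(C)\subsetneq\G_i(C)$, $C$ is endogenous with the same equation in $M_i$ and $J$, and some ancestor of $C$ in $M_i$ has a different focus set or table in $J$.
\end{enumerate}
\end{corollary}

\begin{proof}
By (L1), the focus sets are nested. If they are equal, then by (F4) neither table contains the other, so the tables are deterministic and distinct. Their union must then be free, which gives (a). Otherwise there is a single leader $i$, and $\pi_C=\tau_C^i$. By (F1), $C$ is endogenous in $M_i$. If $J$ agreed with $M_i$ on all ancestors of $C$ too, then $J\succeq_C M_{3-i}$ would imply $M_i\succeq_C M_{3-i}$. This gives (b).
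\end{proof}

\subsection{More than two experts}

Theorem~\ref{thm:main} treats the whole family at once. This is necessary, since the existence of a least upper bound cannot be read off from its existence for subfamilies.

\begin{example}
For $n\ge3$, let each $M_i$ have an exogenous variable $A$ and equations $B=A$ and $C=i$, where $\R(C)=\{1,\dots,n\}$. The whole family has a least upper bound, in which $C$ is exogenous. Every proper subfamily with at least two members violates (L1).

For the opposite behavior, let $k\geq 1$, and consider models $M_0,\dots,M_{k+1}$, each with an exogenous variable $D$. In $M_0$ we have $C=1$, with focus set $\{D\}$. In $M_j$, for $1\le j\le k$, we have $A_j=D$. In $M_{k+1}$, the variables $A_j$ are exogenous and $C=A_1\vee\dots\vee A_k$, with focus set $\{D,A_1,\dots,A_k\}$. Every nonempty subfamily satisfies (L1) and (L2). Condition (L3) can fail only at $C$, and only if $M_0$ and $M_{k+1}$ are both present. If some $M_j$ is absent, then $A_j$ stays exogenous and can be used to explain $C=1$. If all are present, then $D\gets0$ forces $C=0$. So every nonempty proper subfamily has a least upper bound, and the whole family has none. Note also that $(\cdots((M_0\oplus M_{k+1})\oplus M_1)\cdots)\oplus M_k$ is defined, but does not dominate $M_0$.
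\end{example}

\section{Combining Models without New Variables}\label{sec:closed}

Call an upper bound of $\M$ \emph{closed} if its set of variables is exactly $\W$. A \emph{closed least upper bound} is a closed upper bound that is dominated by every closed upper bound. By Theorem~\ref{thm:main}, a least upper bound is also a closed least upper bound. The converse can fail, because there may be too few variables on which to blame a disagreement.

\begin{definition}
The \emph{spare variables} for $C$ are those in $\W-\G^*(C)-\{C\}$. Let $s_C\geq 1$ be the number of their settings. A \emph{cover} for $C$ is a table $\rho$ on $\G^*(C)$ such that
\begin{enumerate}[(a)]
\item $1\le|\rho(\vec y)|\le s_C$ for every $\vec y$, and
\item for each reported observation $(C,H,\vec x,c)$, some $\vec y$ extending $\vec x$ has $c\in\rho(\vec y)$.
\end{enumerate}
The \emph{core} $\kappa_C$ is the intersection of all covers for $C$, or the free table if there is no cover. If every core is deterministic or free, let $K$ be the structure with variables $\W$, focus sets $\G^*(C)$, and tables $\kappa_C$.
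\end{definition}

For a closed upper bound $N$, let $\hat\tau^N_C(\vec y)$ be the set of values $c$ such that $N$ explains $(C,\G^*(C),\vec y,c)$.

\begin{lemma}\label{lem:cover}
The covers for $C$ are exactly the tables $\hat\tau^N_C$, where $N$ is a closed upper bound in which $C$ is endogenous.
\end{lemma}

\begin{proof}
Let $N$ be such a bound. The entries of $\hat\tau_C^N$ are nonempty. They have at most $s_C$ elements, because $\vec y$ and the values of the spare variables determine $C$. Condition (b) follows from (F3).

Conversely, let $\rho$ be a cover. Make each $D\in\W-\{C\}$ exogenous, with focus set $\G^*(D)$, and give $C$ the focus set $\W-\{C\}$. By (a), we can choose the equation for $C$ so that, for each $\vec y$, the settings of the spare variables produce exactly the values in $\rho(\vec y)$. Since $|\W|\ge2$, this defines a model $N$, and $\hat\tau_C^N=\rho$. The model explains the reported observations about $C$ by (b), and all the others by (F1).
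\end{proof}

\begin{theorem}\label{thm:closed}
$\M$ has a closed least upper bound iff every core is deterministic or free and $K$ is a model that dominates each $M_i$. In that case $K$ is the unique closed least upper bound.
\end{theorem}

\begin{proof}
Every closed upper bound $N$ satisfies
\begin{equation}\label{eq:core}
\kappa_C\subseteq\hat\tau^N_C\qquad\text{for all }C\in\W.
\end{equation}
This follows from Lemma~\ref{lem:cover} if $C$ is endogenous in $N$, and from (F1) otherwise. When $K$ is a model, (\ref{eq:core}) says that $N\succeq K$. So the conditions are sufficient.

Let $L$ be a closed least upper bound. We claim that $\G^L(C)=\G^*(C)$ for all $C$. Suppose instead that $D\in\G^L(C)-\G^*(C)$. If $D$ is not a parent of $C$, then deleting $D$ from this focus set gives a closed upper bound that does not dominate $L$, a contradiction. So $D$ is a parent, and has values $d$ and $d'$ that give different values of $C$ at some setting of the other variables. Form $N$ from $L$ by keeping all focus sets, making all variables except $C$ exogenous, and interchanging $d$ and $d'$ in the equation for $C$. No reported observation about $C$ intervenes on $D$. Hence interchanging $d$ and $d'$ turns a witness for it in $L$ into a witness for it in $N$. By this and (F1), $N$ is a closed upper bound. But $\tau_C^N$ and $\tau_C^L$ are distinct deterministic tables on the same set, so $N\not\succeq_C L$ by (F4). This contradiction proves the claim.

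Now $\tau^L_C=\hat\tau^L_C\supseteq\kappa_C$ by (\ref{eq:core}). By Lemma~\ref{lem:cover}, every cover for $C$ is $\hat\tau^N_C$ for a closed upper bound $N$, and it contains $\tau^L_C$ because $N\succeq L$. So $\tau^L_C=\kappa_C$ for every $C$, and $L=K$.
\end{proof}

The core can often be found without searching through the covers.

\begin{proposition}\label{pro:core}
Every cover for $C$ contains $\pi_C$. Moreover:
\begin{enumerate}[(a)]
\item if $\pi_C$ is free, or $\pi_C$ is a cover, or $s_C\ge|\R(C)|$, then $\kappa_C=\pi_C$;
\item if $s_C=1$, $C$ has a leader, and $\pi_C$ is not a cover, then $\kappa_C$ is free;
\item if $C$ is binary and has no leader, then all entries of $\kappa_C$ are empty.
\end{enumerate}
\end{proposition}

\begin{proof}
A setting of a leader's focus set has exactly one extension to $\G^*(C)$, and a setting of any other expert's focus set has at least two. The first fact shows that every cover contains $\pi_C$, which also gives the first two cases of (a). Suppose that $s_C\ge|\R(C)|$ and $c\notin\pi_C(\vec y)$. By the two facts, deleting $c$ from the entry at $\vec y$ of the free table leaves a cover. So $c\notin\kappa_C(\vec y)$, completing (a).

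In (b), a cover would be deterministic and would contain $\pi_C$, whose entries are nonempty. It would thus equal $\pi_C$, so there is no cover.

For (c), take $\R(C)=\{0,1\}$ and choose a surjection $h_D:\R(D)\to\{0,1\}$ for each $D\in\G^*(C)$. The function $\sum_D h_D(y_D)\bmod 2$ takes both values on the extensions of any setting of a proper subset of $\G^*(C)$. So this function and its negation are both covers, and their intersection has empty entries.
\end{proof}

\begin{corollary}
Compatible models $M_1$ and $M_2$ have a closed least upper bound iff $M_1\oplus M_2$ is defined.
\end{corollary}

\begin{proof}
If $M_1\oplus'M_2$ takes $C$ from $M_i$, then $\pi_C=\tau^i_C$, as in Corollary~\ref{cor:conjecture}. Since $M_i$ explains all reported observations about $C$, this table is either free or, by (F3), a deterministic cover. By Proposition~\ref{pro:core}(a), $K=M_1\oplus'M_2$. Now apply Theorem~\ref{thm:closed}.
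\end{proof}

Examples~\ref{ex:opposite} and~\ref{ex:upstream} also apply to closed bounds. So the answer to the conjecture does not depend on whether new variables are allowed, although the two notions of least upper bound do differ.

\begin{example}
Let $A$ be exogenous and $B=A$ in both models, with $C=A\wedge B$ in $M_1$ and $C=A\vee B$ in $M_2$. Then $\pi_C$ is neither deterministic nor free, so there is no least upper bound. But $s_C=1$, so $\kappa_C$ is free by Proposition~\ref{pro:core}(b). There is a closed least upper bound, in which $B=A$ and $C$ is exogenous.
\end{example}

\section{Computational Complexity}\label{sec:complexity}

In this section the input is a family of models, with ranges and focus sets listed explicitly and each equation given by a Boolean circuit over its focus set. We call a closed quantified Boolean formula $\forall\vec X\exists\vec Y\varphi$ a \emph{$\forall\exists$ formula}. Deciding the truth of such formulas is $\Pi_2^P$-complete (Stockmeyer 1976; Wrathall 1976).

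\begin{lemma}\label{lem:check}
Given $\M$ and a structure on $\W$ whose equations are circuits, deciding whether the structure is a model and an upper bound of $\M$ is in $\Pi_2^P$.
\end{lemma}

\begin{proof}
Acyclicity is in coNP, since each edge of a cycle is certified by two inputs to a circuit. The conditions on the kinds of variables and on focus sets take polynomial time. What remains is that every reported observation has a witness. Being reported and being a witness can both be checked by evaluating circuits.
\end{proof}

The lower bound in the next theorem adapts the reduction in FH's Theorem 5.1.

\begin{theorem}
Deciding whether $\M$ has a least upper bound is $\Pi_2^P$-complete. It is $\Pi_2^P$-hard for compatible pairs of binary models, and also for incompatible pairs of binary models.
\end{theorem}

\begin{proof}
Whether $\pi_C$ is deterministic and whether it is free are coNP questions. So with an NP oracle we can test (L1) and write down $J$ in polynomial time, using a leader's circuit for each equation. By Theorem~\ref{thm:main} and Lemma~\ref{lem:check}, the problem is in $\mathrm{coNP}^{\mathrm{NP}}=\Pi_2^P$.

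For hardness, consider $\forall\vec X\exists\vec Y\varphi$. We may assume that $\vec X$ is nonempty and $\varphi$ is not constant, by replacing $\varphi$ with $Y_0\wedge(X_0\vee\varphi)$ for a new universal variable $X_0$ and a new existential variable $Y_0$. In $M_1$, let $\vec X$ and $A$ be exogenous, and let $C=A$ with focus set $\vec X\cup\{A\}$. In $M_2$, let $\vec X$ and $\vec Y$ be exogenous, let $A=\varphi$ with focus set $\vec X\cup\vec Y$, and let $C=1$ with focus set $\vec X$. The models agree on $\vec X$. We have $M_1\succeq_C M_2$, and $M_2\succeq_A M_1$ because $\varphi$ is not constant. So they are compatible.

Conditions (L1) and (L2) hold, and $J$ has the equations $A=\varphi$ and $C=A$. Condition (L3) holds at $A$. At $C$ it says that for each setting of $\vec X$ some setting of $\vec Y$ makes $\varphi$ true. So there is a least upper bound iff the formula is true.

Now change $M_1$ by giving $A$ the equation $A=0$. Neither model can then explain the other with respect to $C$. But $J$ is unchanged and (L3) still holds at $A$, so the same equivalence holds.
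\end{proof}

We turn to closed bounds. The class $\Theta_3^P$ consists of the languages decidable in polynomial time with logarithmically many queries to a $\Sigma_2^P$ oracle. The counting argument and the enumeration of oracle answers in the next proof are standard tools for such classes (Hemachandra 1989; Wagner 1990; Buss and Hay 1991).

\begin{theorem}
For binary models, deciding whether $\M$ has a closed least upper bound is $\Theta_3^P$-complete. Hardness holds even for two experts.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:closed} and Proposition~\ref{pro:core}, we can reject if some variable has no leader. Otherwise $\kappa_C$ is free if $s_C=1$ and $\pi_C$ is not a cover, and $\kappa_C=\pi_C$ in all other cases. Consider the $3|\W|$ statements ``$\pi_C$ is deterministic'', ``$\pi_C$ is free'', and ``$\pi_C$ is a cover''. Each is a $\Pi_2^P$ statement. From their truth values we can tell in polynomial time whether $K$ is defined, and if so write it down.

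By binary search, $O(\log|\W|)$ queries to a $\Sigma_2^P$ oracle find the number $t$ of false statements. We then ask whether there is a set of $t$ statements, all false, such that if we treat the rest as true, then $K$ is undefined, or is not a model, or is not an upper bound. By Lemma~\ref{lem:check}, this is one more $\Sigma_2^P$ query. Only the correct set consists of $t$ false statements, so the answer is no iff there is a closed least upper bound.

For hardness, we first note that the following problem is $\Theta_3^P$-hard: given $\forall\exists$ formulas $\Phi_j$ and $\Psi_j$ for $1\le j\le m$, decide whether every implication $\Phi_j\Rightarrow\Psi_j$ is true. Indeed, take a $\Theta_3^P$ machine that obeys its time and query bounds whatever answers it receives. Simulate it on each of the polynomially many sequences of answers. For each sequence $j$ that leads to rejection, let $\Phi_j$ say that all queries answered no are outside the oracle language, and let $\Psi_j$ say that some query answered yes is outside it. Both are $\Pi_2^P$ statements, and so can be expressed as $\forall\exists$ formulas. The sequence is correct iff $\Phi_j\wedge\neg\Psi_j$ is true. Hence the machine accepts iff all the implications are true.

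By renaming and padding, assume that $m\ge1$, $\Phi_j=\forall\vec X\exists\vec Y\varphi_j$, and $\Psi_j=\forall\vec X\exists\vec Y\psi_j$. Both models have exogenous variables $\vec X,\vec Y,Z$ and endogenous variables $A_j,C_j$ for $1\le j\le m$, as follows.
\[
\begin{array}{c|l|l}
\text{model}&\text{equation}&\text{focus set}\\\hline
M_1&A_j=Z\wedge\varphi_j&\W-\{A_j\}\\
M_1&C_j=A_j\vee\psi_j&\vec X\cup\vec Y\cup\{Z,A_j\}\\
M_2&A_j=1&\vec X\\
M_2&C_j=1&\vec X\cup\{Z\}
\end{array}
\]
We compute the cores with Proposition~\ref{pro:core}. The exogenous variables have free cores. For $A_j$ and $C_j$, expert 1 is the only leader. Her equation for $C_j$ is a cover, as we see by taking $A_j=1$, so it is the core. We have $s_{A_j}=1$, and her equation for $A_j$ is a cover iff $\Phi_j$ is true. So in $K$, the variable $A_j$ has this equation if $\Phi_j$ is true, and is exogenous otherwise.

In either case $K$ is a model, $K\succeq M_1$ by (F4), and $K\succeq_{A_j}M_2$. It remains to decide whether $K\succeq_{C_j}M_2$. If $\Phi_j$ is false, this holds, using contexts with $A_j=1$. If $\Psi_j$ is true, it holds too. If $\Phi_j$ is true and $\Psi_j$ is false, set $Z$ to $0$ and $\vec X$ to a value at which $\psi_j$ is unsatisfiable. This forces $C_j=0$, so $K\not\succeq_{C_j}M_2$. By Theorem~\ref{thm:closed}, there is a closed least upper bound iff all the implications are true.
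\end{proof}

With three values, finding a cover can encode an exponentially large search. Say that $\M$ has an \emph{undisputed equation} if some variable is endogenous, with the same focus set and equation, in all the models in which it occurs.

\begin{theorem}\label{thm:nexp}
Deciding whether $\M$ has a closed least upper bound is \textup{coNEXP}-hard, even for six experts, with one variable ternary and all others binary. For families with an undisputed equation, the problem is \textup{coNEXP}-complete.
\end{theorem}

\begin{proof}
For the lower bound we use succinct satisfiability, which is NEXP-complete (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Chapter 20). The input is a circuit describing a CNF formula $\Phi$ with variables $p_v$ and clauses $\gamma_t$, where $v,t\in\{0,\dots,2^k-1\}$ and $k\ge1$. Given a literal and an index $t$, the circuit says whether the literal occurs in $\gamma_t$. The question is whether $\Phi$ is satisfiable. We use the familiar device of linking copies of each variable in a cycle (Tovey 1984).

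Take three blocks $\vec X,\vec Y,\vec Y'$ of $k$ binary variables each, and a binary variable $E$. A \emph{point} is a setting $z=(v,t,t',e)$ of these variables. Arithmetic on $t$ and $t'$ is modulo $2^k$. For each $v$ and $t$ we declare two points \emph{active}:
\begin{itemize}
\item $z^+_{v,t}=(v,t,t,e)$, where $e=1$ iff $p_v$ occurs in $\gamma_t$; its \emph{literal} is $p_v$;
\item $z^-_{v,t}=(v,t,t+1,e)$, where $e=1$ iff $\neg p_v$ occurs in $\gamma_t$; its literal is $\neg p_v$.
\end{itemize}
A circuit of polynomial size recognizes the active points, and some points are not active.

In all six models, $\vec X,\vec Y,\vec Y',E$ and a further variable $B$ are exogenous. All six have a variable $D$ with equation $D=B$, which is therefore undisputed. They differ only on a last variable $C$, with range $\{0,1,2\}$.
\[
\begin{array}{c|l|l}
\text{expert}&\text{focus set of }C&\text{value of }C\\\hline
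1&\vec X,\vec Y,\vec Y',E,B&2\\
2&\vec X,\vec Y,\vec Y',E,B&2\text{ if the point is active, and $0$ otherwise}\\
3&\vec X,\vec Y,\vec Y',E&0\\
4&\vec X,\vec Y,B&1\\
5&\vec X,\vec Y',B&1\\
6&\vec Y,E,B&1\text{ if $E=B=1$, and $2$ otherwise}
\end{array}
\]
A setting of $\G^*(C)$ is a pair $(z,b)$. The only spare variable is $D$, so $s_C=2$. We claim that $C$ has a cover iff $\Phi$ is satisfiable.

Let $\rho$ be a cover, and say that $z$ \emph{shows} $b$ if $1\in\rho(z,b)$. Because of expert 1, each entry contains $2$, and so cannot contain both $0$ and $1$. Because of expert 2, only active points can show a value. Because of expert 3, no point shows both values. Expert 4 requires each value of $b$ to be shown by $z^+_{v,t}$ or $z^-_{v,t}$, so these two points show opposite values. In the same way, expert 5 forces $z^-_{v,t}$ and $z^+_{v,t+1}$ to show opposite values. So the value shown by $z^+_{v,t}$ does not depend on $t$. Assign this value to $p_v$. Then every active point shows the truth value of its literal. Finally, expert 6 requires that, for each $t$, some active point $(v,t,t',1)$ shows $1$. Its literal is true and occurs in $\gamma_t$. So $\Phi$ is satisfied.

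Conversely, given a satisfying assignment, let $\rho(z,b)=\{1,2\}$ if $z$ is active and $b$ is the truth value of its literal, and let $\rho(z,b)=\{0,2\}$ otherwise. This accounts for the observations of experts 1 and 2 directly, and for those of expert 3 because no point shows both values. It accounts for those of experts 4 and 5 because the two points in each of the pairs above have opposite literals. It accounts for those of expert 6 because every clause has a true literal and every entry contains $2$. So $\rho$ is a cover, and the claim is proved.

By Proposition~\ref{pro:core}(a), the core of each variable other than $C$ is the table on which the experts agree. If $C$ has no cover, then $\kappa_C$ is free, and $K$ is a model and an upper bound. If $C$ has a cover, then $\kappa_C(z,b)=\{0,2\}$ at each inactive point $z$, so $\kappa_C$ is neither deterministic nor free. By Theorem~\ref{thm:closed}, there is a closed least upper bound iff $\Phi$ is unsatisfiable.

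For the upper bound, we show that nonexistence is in NEXP. A cover can be guessed and checked in exponential time. Call $C$ \emph{bad} if it has a cover that is not free, but has no deterministic cover contained in all covers. Badness can be certified in exponential time, as follows.
\begin{itemize}
\item Suppose that $C$ has a leader. A deterministic cover must then equal $\pi_C$, which is contained in all covers. So $C$ is bad iff it has a cover that is not free and $\pi_C$ is not a deterministic cover.
\item Suppose that $C$ has no leader and $s_C=1$. All covers are deterministic, so $C$ is bad iff it has two distinct covers.
\item Suppose that $C$ has no leader and $s_C\ge2$. Take any deterministic cover and any of its entries, say $\{c\}$. Replace this entry by a different singleton, and add $c$ to every other entry. Each setting of an expert's focus set has at least two extensions, so the result is a cover, and it does not contain the original one. So $C$ is bad iff it has a cover that is not free.
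\end{itemize}

The nondeterministic algorithm may accept in either of two ways. It may certify that some variable is bad. Or it may guess a nonempty set $S\subseteq\W$ and a deterministic cover for each member of $S$, and form the structure with focus sets $\G^*(C)$, these covers as equations, and all other variables exogenous. It then accepts if this structure is not a model or is not an upper bound. By Lemma~\ref{lem:check}, this can be tested in exponential time.

Suppose that a closed least upper bound exists, so that it is $K$. If $C$ has a cover that is not free, then $C$ is endogenous in $K$, and $\kappa_C$ is a deterministic cover by Lemma~\ref{lem:cover}. So no variable is bad. Each guessed deterministic cover contains the core, whose entries are nonempty, and so equals it. The guessed structure is therefore obtained from $K$ by making the variables outside $S$ exogenous. It is a model since $S\ne\emptyset$, and an upper bound by (F2). So the algorithm cannot accept.

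Suppose that no closed least upper bound exists. If some variable is bad, the algorithm can accept. Otherwise, each core is free or is a deterministic cover, so $K$ is defined. The undisputed equation is a deterministic core, by Proposition~\ref{pro:core}(a). Hence the algorithm can guess $K$ itself, and it then accepts by Theorem~\ref{thm:closed}.
\end{proof}

The undisputed equation is needed only because FH require a model to have an endogenous variable. If that requirement is dropped, we allow $S=\emptyset$, and the same proof gives coNEXP-completeness for all families.

\section{Conclusion}\label{sec:conclusion}

We have characterized the families of causal models with focus that have a least upper bound, both when new variables are allowed and when they are not. For two compatible experts, the FH operator finds the least upper bound whenever there is one. For incompatible experts, and for larger groups, it can miss one. The pooled model $J$ always finds it, and testing $J$ is in the same complexity class as testing the can-explain relation.

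When there is no least upper bound, Theorem~\ref{thm:main} tells the decision-maker why. There may be a variable for which no one has examined all the proposed causes together, or one on which the leaders partly disagree. The leaders' equations may fail to form a model, or may jointly rule out something that another expert saw. Each of these points to a different further investigation. We have not addressed how to choose among the upper bounds in the meantime. Lemma~\ref{lem:independent} shows that the reports alone force no unreported observation, so such a choice needs a further criterion. FH's notion of explanation complexity is one natural candidate.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}\small
\item Alrajeh, D.; Chockler, H.; and Halpern, J.~Y. 2018. Combining experts' causal judgments. In \emph{Proc.\ AAAI-18}. Extended version: arXiv:2005.10180.
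\item Bradley, R.; Dietrich, F.; and List, C. 2014. Aggregating causal judgments. \emph{Philosophy of Science} 81(4):491--515.
\item Buss, S.~R., and Hay, L. 1991. On truth-table reducibility to SAT. \emph{Information and Computation} 91(1):86--102.
\item Friedenberg, M., and Halpern, J.~Y. 2018. Combining the causal judgments of experts with possibly different focus areas. In \emph{Proc.\ KR 2018}. arXiv:2005.10131.
\item Gresele, L.; von K\"ugelgen, J.; K\"ubler, J.~M.; Kirschbaum, E.; Sch\"olkopf, B.; and Janzing, D. 2022. Causal inference through the structural causal marginal problem. In \emph{Proc.\ ICML 2022}. arXiv:2202.01300.
\item Halpern, J.~Y., and Pearl, J. 2005. Causes and explanations: A structural-model approach. Part I: Causes. \emph{British Journal for the Philosophy of Science} 56(4):843--887.
\item Hemachandra, L.~A. 1989. The strong exponential hierarchy collapses. \emph{Journal of Computer and System Sciences} 39(3):299--322.
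\item Papadimitriou, C.~H. 1994. \emph{Computational Complexity}. Addison-Wesley.
\item Papadimitriou, C.~H., and Yannakakis, M. 1986. A note on succinct representations of graphs. \emph{Information and Control} 71(3):181--185.
\item Schooltink, W., and Zennaro, F.~M. 2026. Multi-level causal embeddings. arXiv:2602.22287.
\item Stockmeyer, L.~J. 1976. The polynomial-time hierarchy. \emph{Theoretical Computer Science} 3(1):1--22.
\item Tovey, C.~A. 1984. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8(1):85--89.
\item Wagner, K.~W. 1990. Bounded query classes. \emph{SIAM Journal on Computing} 19(5):833--846.
\item Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science} 3(1):23--33.
\end{list}

\end{document}
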